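# Lipschitz thresholds for modulus-based matrix splitting methods for implicit complementarity problems with a prescribed number of inner iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inner-outer modulus-based method of Hong and Li for implicit complementarity problems, with splitting $A=F-G$, parameter matrix $\Omega$, and an obstacle mapping with global Lipschitz constant $\lambda$. The proofs of Wang, Cao and Shi for positive-definite matrices and $H_+$-matrices need sufficiently many inner iterations. We remove this requirement, assuming that $\|I-\Omega^{-1}F\|+\|\Omega^{-1}G\|\le s<1$ in the norm in which $\lambda$ is measured. In the Euclidean norm, the method converges linearly for arbitrary numbers of inner iterations if $\lambda<\frac12\sqrt{1-s^2}$. The factor $\frac12$ can be raised arbitrarily close to the optimal value $1$ as $s\to1$. In a weighted maximum norm, $\lambda\le\frac13$ suffices, independently of the matrix, and $\frac13$ is best possible for every fixed number of inner iterations. For $G=0$ we determine the exact worst-case convergence factor in this norm.

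**MSC:** 65F10; 90C33

**Keywords:** implicit complementarity problem; matrix splitting; modulus-based method; inner-outer iteration; convergence factor

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $m:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) asks for a vector $u$ with

$$u-m(u)\ge0,\qquad Au+q\ge0,\qquad (u-m(u))^T(Au+q)=0. \tag{1.1}$$

Its solvability and basic fixed-point iterations were studied by Pang [3, 4] and Noor [5]. For $m=0$ it is the linear complementarity problem.

Hong and Li [1] carried the modulus-based matrix splitting (MMS) methods [6, 7] over to (1.1). Their method freezes $m(u)$, performs some inner modulus iterations, and then updates $m(u)$. Wang, Cao and Shi [2] specified how the inner iteration is restarted and treated general splittings $A=F-G$, assuming $|m(u)-m(u')|\le N|u-u'|$ for a nonnegative matrix $N$. Their results for positive-definite matrices and $H_+$-matrices [2, Theorems 4.2 and 4.3] are proved by taking the number of inner iterations sufficiently large. They also need a small $N$. In the $H_+$ case their hypothesis forces $\|N\|_2<(1-\rho_J)/2$, where $\rho_J$ is the spectral radius of the absolute Jacobi matrix of $A$ (see Remark 4.2).

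Related work has produced multisplitting and two-step variants [8, 9], as well as methods without inner iterations [10–13]. Similar restrictions appear there. For example, with unit diagonal, unit parameter matrices and $N=\lambda I$, Theorem 4.3 of each of [12, 13] requires $\lambda<1-\rho_J$. Unique solvability holds in a larger range. For symmetric positive-definite $A$ with condition number $\kappa$, Wachsmuth [15], improving on Nesterov and Scrimali [14], proved it when the Euclidean Lipschitz constant of $m$ is below $2\sqrt\kappa/(1+\kappa)$. He also showed that this bound is sharp for quasi-variational inequalities with a moving set.

We analyze the method of [1, 2], without modification, when the numbers of inner iterations are arbitrary. Let $\lambda$ be a global Lipschitz constant of $m$, and suppose that, in the same norm,

$$\|I-\Omega^{-1}F\|+\|\Omega^{-1}G\|\le s<1. \tag{1.2}$$

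Our results are the following.

* In the Euclidean norm, the method converges if $\lambda<\frac12\sqrt{1-s^2}$. Any constant below $1$ may replace $\frac12$ when $s$ is close enough to $1$ (Theorem 4.1). For symmetric positive-definite $A$, $G=0$ and a suitable $\Omega$, one inner iteration therefore reaches Wachsmuth's threshold asymptotically as $\kappa\to\infty$.
* In a weighted maximum norm, the method converges if $\lambda\le\frac13$, however close $\rho_J$ is to $1$ (Theorem 4.2). Every $H$-splitting of an $H_+$-matrix satisfies (1.2) for suitable weights and an explicit $\Omega$ (Corollary 4.1).
* For $G=0$, the convergence factor in Theorem 4.2 is attained, and $\frac13$ cannot be increased for any fixed number of inner iterations (Theorem 4.3).

Condition (1.2) does not follow from the parameter conditions in [2]. Example 3.1 and Proposition 4.1 show that it cannot be omitted. The main idea of the proofs is to estimate the error together with the inner residual. The residual contracts during the inner iteration, and at a restart it is perturbed only by the change of the obstacle.

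Section 2 fixes notation, and Section 3 recalls the method. The convergence theorems and their sharpness are established in Section 4. Section 5 concludes the paper.

## 2 Preliminaries

Inequalities, absolute values, maxima and minima of vectors and matrices are taken entrywise. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. A matrix with nonpositive off-diagonal entries is an $M$-matrix if it has a nonnegative inverse or, equivalently, maps some positive vector to a positive vector.

We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. A splitting $A=F-G$ is an $H$-splitting if $\langle F\rangle-|G|$ is an $M$-matrix, and it is $H$-compatible if $\langle F\rangle-|G|=\langle A\rangle$; see [16].

For a vector $v>0$, put $\|x\|_v=\max_i|x_i|/v_i$. The induced matrix norm is $\|M\|_v=\max_i(|M|v)_i/v_i$. Throughout, $\|\cdot\|$ is either $\|\cdot\|_2$ or some $\|\cdot\|_v$. Linear convergence means R-linear convergence.

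**Lemma 2.1** *Let $y,b,y',b'\in\mathbb R^n$. Put $p=\max(y,b)$ and $a=\min(y,b)$, define $p',a'$ likewise, and write $\delta y=y'-y$, and so on.*

(a) *There is a diagonal matrix $0\le\Lambda\le I$ with $\delta p=\Lambda\,\delta y+(I-\Lambda)\,\delta b$. In particular, $\|\delta p\|_v\le\max\{\|\delta y\|_v,\|\delta b\|_v\}$.*

(b) *The number $\zeta=(\delta p-\delta b)^T(\delta y-\delta p)$ is nonnegative, and*
$$\|\delta p\|_2^2+\|\delta a\|_2^2=\|\delta y\|_2^2+\|\delta b\|_2^2-2\zeta .$$

*Proof* Each entry of $\delta p$ lies between the corresponding entries of $\delta y$ and $\delta b$, which gives (a). Hence $\zeta=(\delta y-\delta b)^T\Lambda(I-\Lambda)(\delta y-\delta b)\ge0$. The identity follows by substituting $\delta a=\delta y+\delta b-\delta p$. □

## 3 Modulus-based matrix splitting iteration methods for ICP

Let $A=F-G$, let $\gamma>0$, and let $\Omega$ be a positive diagonal matrix. The following is Method 3.2 of [2], with the stopping test omitted and the numbers of inner iterations made explicit.

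**Method 3.1** ([1, 2]) Choose $u^{(0)}\in\mathbb R^n$. For $k=0,1,\dots$, perform these steps.

1. Set $x^{(0,k)}=\frac\gamma2\big(u^{(k)}-\Omega^{-1}(Au^{(k)}+q)-m(u^{(k)})\big)$.
2. Choose an integer $\ell_k\ge1$. For $j=0,\dots,\ell_k-1$, solve
$$(\Omega+F)x^{(j+1,k)}=Gx^{(j,k)}+(\Omega-A)|x^{(j,k)}|-\gamma Am(u^{(k)})-\gamma q. \tag{3.1}$$
3. Set $u^{(k+1)}=\frac1\gamma\big(|x^{(\ell_k,k)}|+x^{(\ell_k,k)}\big)+m(u^{(k)})$.

Define
$$P=I-\Omega^{-1}F,\qquad Q=\Omega^{-1}G,\qquad B=P+Q=I-\Omega^{-1}A.$$
Our standing assumption is that, for constants $\alpha,\beta\ge0$ and $\lambda>0$,

$$\|P\|\le\alpha,\quad \|Q\|\le\beta,\quad 0<s:=\alpha+\beta<1,\quad \|m(u)-m(u')\|\le\lambda\|u-u'\|\ \ (u,u'\in\mathbb R^n). \tag{3.2}$$

Then $\Omega+F=\Omega(2I-P)$ is nonsingular. A bound $|m(u)-m(u')|\le N|u-u'|$ gives the last inequality with any $\lambda\ge\|N\|$. We impose it on all of $\mathbb R^n$, since the iterates need not satisfy the inequalities in (1.1). The following contraction argument is standard.

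**Lemma 3.1** *Assume* (3.2)*. The ICP has exactly one solution $u^*$ if the norm is Euclidean and $s^2+\lambda^2<1$, or if the norm is $\|\cdot\|_v$ and $\lambda<1$.*

*Proof* Problem (1.1) is equivalent to $u=\max(Bu-\Omega^{-1}q,\,m(u))$. By Lemma 2.1, the right side has Lipschitz constant at most $\sqrt{s^2+\lambda^2}$ in the first case and at most $\max\{s,\lambda\}$ in the second. □

**Example 3.1** Take $n=1$, $A=F=3$, $\Omega=1$, $q=-3$, $m=0$ and $\ell_k=1$. The hypotheses of [2, Theorem 4.2(1)] hold, and $u^*=1$. However, direct substitution shows that $u^{(1)}=u^{(0)}$ for every $u^{(0)}\in(1,\frac32)$. That theorem must therefore be read with the number of inner iterations sufficiently large, as in its proof.

## 4 Convergence analysis

We first rewrite the method in normal-map variables in the sense of Robinson [17]. Let $u^*$ be a solution, and put
$$\hat y^*=Bu^*-\Omega^{-1}q,\qquad e_k=u^{(k)}-u^*,\qquad d_k=m(u^{(k)})-m(u^*).$$
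Thus $u^*=\max(\hat y^*,m(u^*))$. Within outer step $k$ we suppress the index $k$ and define
$$\hat y_j=m(u^{(k)})+\tfrac2\gamma x^{(j,k)},\qquad \hat p_j=\max(\hat y_j,m(u^{(k)})),$$
$$y_j=\hat y_j-\hat y^*,\quad p_j=\hat p_j-u^*,\quad a_j=y_j+d_k-p_j,\quad \Delta_j=y_{j+1}-y_j,\quad r_j=Bp_j-y_j .$$
Here $a_j$ is the error in $\min(\hat y_j,m(u^{(k)}))$, and $r_j$ is the inner residual. The values at $j=\ell_k$ are denoted by $\bar y_k,\bar a_k,\bar r_k$. We also set $X_k=\|p_0-e_k\|$.

Subtracting $(\Omega+F)x^{(j,k)}$ from both sides of (3.1) gives
$$(\Omega+F)\Delta_j=2\big[\Omega(\hat p_j-\hat y_j)-A\hat p_j-q\big],$$
that is, $(I-\frac12P)\Delta_j=r_j$. The method therefore reads

$$y_0=Be_k,\qquad y_{j+1}=P\big(p_j+\tfrac12\Delta_j\big)+Qp_j,\qquad e_{k+1}=p_{\ell_k}. \tag{4.1}$$

It follows that

$$r_0=B(p_0-e_k),\qquad r_{j+1}=P\big(p_{j+1}-p_j-\tfrac12\Delta_j\big)+Q(p_{j+1}-p_j). \tag{4.2}$$

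At a restart, the variable $y$ changes by

$$Be_{k+1}-\bar y_k=\bar r_k. \tag{4.3}$$

Now assume (3.2), and put
$$\theta=\frac{\alpha+2\beta}{2-\alpha}\in(0,1).$$
By Lemma 2.1(a), $p_{j+1}-p_j=\Lambda\Delta_j$ with $\Lambda$ diagonal and $0\le\Lambda\le I$. Hence, in either norm,

$$\|\Delta_j\|\le\frac{\|r_j\|}{1-\alpha/2},\qquad \|r_{j+1}\|\le\Big(\frac\alpha2+\beta\Big)\|\Delta_j\|,\qquad \|r_j\|\le s\theta^jX_k. \tag{4.4}$$

### 4.1 The case of positive-definite matrix

In this subsection $\|\cdot\|=\|\cdot\|_2$. With $\Omega=\omega I$, condition (1.2) holds in each of the following situations:

* $A$ is positive-definite, not necessarily symmetric, $G=0$, and $\omega$ is sufficiently large.
* $F$ is symmetric positive-definite with extreme eigenvalues $\mu_{\min},\mu_{\max}$, $\|G\|<\mu_{\min}$, and $\omega\ge(\mu_{\min}+\mu_{\max})/2$.

**Theorem 4.1** *Assume* (3.2) *in the Euclidean norm.*

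(a) *If $\lambda<\frac12\sqrt{1-s^2}$, then Method 3.1 converges linearly to the unique solution of* (1.1)*, for every $u^{(0)}\in\mathbb R^n$ and all choices of $\ell_k\ge1$.*

(b) *For each $c\in(0,1)$ there is $s_c<1$, depending only on $c$, such that the same conclusion holds whenever $s\ge s_c$ and $\lambda\le c\sqrt{1-s^2}$.*

(c) *For every $s\in(0,1)$ and $\lambda=\sqrt{1-s^2}$, some problem satisfying* (3.2)*, with $A$ symmetric positive-definite, has infinitely many solutions.*

The proof uses a Lyapunov function. For $G=0$ the inner iteration is the Peaceman–Rachford iteration, and its classical energy estimate [18] uses $\|y_j\|^2$ alone. We add two terms that account for the moving obstacle. Put
$$t=\frac\alpha s,\qquad h=1-\frac t2,\qquad \varepsilon=\frac1{s^2}-1,\qquad g=\frac h{h+\varepsilon},\qquad \mu=\frac{2t}{2h+\varepsilon}.$$
Then $0\le t\le1$, $\frac12\le h\le1$, $(1+2\varepsilon)^{-1}\le g\le s^2$ and $\mu\le2ts^2$. For a parameter $K\ge1$, define
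$$V_j=\|y_j\|^2-\mu\,d_k^Ta_j+Kt\|r_j\|^2,\qquad R_j=\frac{s^2t}{8}\big(\|a_j+a_{j+1}\|^2+\|p_{j+1}-p_j\|^2\big).$$
Write $\bar V_k=V_{\ell_k}$ and $\bar R_k=R_{\ell_k-1}$.

**Lemma 4.1** *In outer step $k$,*

$$\bar V_k+\bar R_k\le g^{\ell_k}V_0+(1-g^{\ell_k})(\varepsilon^{-1}+2)\|d_k\|^2. \tag{4.5}$$

*Proof* Consider one inner step. Drop the indices $j$ and $k$, and mark index $j+1$ by a prime. Let $\delta p=p'-p$, $\delta a=a'-a$ and $\tilde a=(a+a')/2$, so that $\Delta=\delta p+\delta a$. By Lemma 2.1(b),
$$\zeta:=(p-d)^T(y-p)\ge0,\qquad \xi:=\delta p^T\delta a\ge0 .$$

We first show that

$$(d-a)^T\delta p\le\zeta+\xi. \tag{4.6}$$

The vectors $z=\hat p-m(u^{(k)})$ and $w=\hat p-\hat y$ are nonnegative and orthogonal. The same holds for $z',w'$, and for $z^*=u^*-m(u^*)$, $w^*=u^*-\hat y^*$. Therefore
$$\zeta=z^Tw^*+w^Tz^*,\qquad \xi=w^Tz'+z^Tw',$$
$$(d-a)^T\delta p=(w-w^*)^T(z'-z)\le w^Tz'+z^Tw^*,$$
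which proves (4.6).

By (4.1) and convexity of the square,
$$(1+\varepsilon)\|y'\|^2\le t\|p+\tfrac12\Delta\|^2+(1-t)\|p\|^2=\|p\|^2+t\,p^T\Delta+\tfrac t4\|\Delta\|^2 .$$
Insert the identities
$$\|p\|^2=\|y\|^2+\|d\|^2-\|a\|^2-2\zeta,$$
$$p^T\Delta=\tfrac12\big(\|y'\|^2-\|y\|^2-\|\Delta\|^2\big)+(d-a)^T\Delta .$$
Since $t\le1$, we obtain
$$(h+\varepsilon)\|y'\|^2\le h\|y\|^2+\|d\|^2-2\zeta+t\big[(d-a)^T\Delta-\|a\|^2-\tfrac14\|\Delta\|^2\big].$$
The bracket equals $d^T\delta a-\|\tilde a\|^2-\frac14\|\delta p\|^2+(d-a)^T\delta p-\frac12\xi$. Hence (4.6) gives

$$(h+\varepsilon)\|y'\|^2\le h\|y\|^2+\|d\|^2+t\big[d^T\delta a-\|\tilde a\|^2-\tfrac14\|\delta p\|^2+\tfrac12\xi\big]. \tag{4.7}$$

By the definition of $\mu$, we have $t\,\delta a=\mu((h+\varepsilon)a'-ha)-\mu\varepsilon\tilde a$. Also $\mu\varepsilon\le2t(1-s^2)$ and $(1-s^2)^2\le\varepsilon$. Young's inequality yields

$$t\,d^T\delta a\le(h+\varepsilon)\mu\,d^Ta'-h\mu\,d^Ta+\tfrac t2\|\tilde a\|^2+2\varepsilon\|d\|^2. \tag{4.8}$$

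Next, (4.2) says that $r'=\frac12P(\delta p-\delta a)+Q\,\delta p$. We have $\|\delta p-\delta a\|^2=\|\Delta\|^2-4\xi$ and $\|\delta p\|^2\le\|\Delta\|^2-2\xi$. By the Cauchy–Schwarz inequality,
$$\|r'\|^2\le s^2h\big[\tfrac t2\|\delta p-\delta a\|^2+(1-t)\|\delta p\|^2\big]\le s^2h\big(h\|\Delta\|^2-2\xi\big).$$
The number $s^2h(h+\varepsilon)=(1-t/2)(1-s^2t/2)$ lies between $\frac14$ and $(1-st/2)^2=(1-\alpha/2)^2$. Together with (4.4), this gives

$$(h+\varepsilon)\|r'\|^2\le h\|r\|^2-\tfrac12\xi. \tag{4.9}$$

Insert (4.8) into (4.7) and add $Kt$ times (4.9). Since $K\ge1$, the terms in $\xi$ have a nonpositive sum, so
$$(h+\varepsilon)V'+\tfrac t2\|\tilde a\|^2+\tfrac t4\|\delta p\|^2\le hV+(1+2\varepsilon)\|d\|^2 .$$
Divide by $h+\varepsilon$ and use $(h+\varepsilon)^{-1}=(1-g)/\varepsilon\ge s^2$. The result is
$$V_{j+1}+R_j\le gV_j+(1-g)(\varepsilon^{-1}+2)\|d\|^2 .$$
Iterating over $j$ proves (4.5). □

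**Lemma 4.2** *For $k\ge1$, with $V_0$ taken in outer step $k$,*

$$\|e_k\|^2\le\bar V_{k-1}+2\|d_{k-1}\|^2, \tag{4.10}$$

$$X_k^2\le\|\bar r_{k-1}\|^2+\|d_k-d_{k-1}\|^2-\|a_0-\bar a_{k-1}\|^2, \tag{4.11}$$

$$\begin{aligned}s^{-2}V_0\le{}&\bar V_{k-1}+\|d_{k-1}\|^2+\tfrac tK\|d_k\|^2+Kt\|d_k-d_{k-1}\|^2\\&+2t\|s^2d_{k-1}-d_k\|\,\|\bar a_{k-1}\|-\|\bar a_{k-1}\|^2 .\end{aligned} \tag{4.12}$$

*Proof* Write $\bar a=\bar a_{k-1}$. Lemma 2.1(b) gives

$$\|e_k\|^2\le\|\bar y_{k-1}\|^2+\|d_{k-1}\|^2-\|\bar a\|^2. \tag{4.13}$$

Since $\mu\le2$, we have $\mu\,d_{k-1}^T\bar a-\|\bar a\|^2\le\|d_{k-1}\|^2$, and (4.10) follows. For (4.11), apply Lemma 2.1(b) to the last inner iterate of step $k-1$ and the initial inner iterate of step $k$, and use (4.3).

By (4.1) and (4.2),
$$s^{-2}V_0\le\|e_k\|^2+KtX_k^2-s^{-2}\mu\,d_k^Ta_0 .$$
By (4.11) and (4.13), the right side is at most
$$\begin{aligned}&\bar V_{k-1}+\|d_{k-1}\|^2+Kt\|d_k-d_{k-1}\|^2-\|\bar a\|^2+s^{-2}\mu(s^2d_{k-1}-d_k)^T\bar a\\&\qquad-s^{-2}\mu\,d_k^T(a_0-\bar a)-Kt\|a_0-\bar a\|^2 .\end{aligned}$$
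Since $s^{-2}\mu\le2t$, the second line is at most $t\|d_k\|^2/K$, and (4.12) follows. □

*Proof of Theorem 4.1* In (a) and (b), Lemma 3.1 gives existence and uniqueness. Put
$$\delta_k=\max\{\|d_{k-1}\|,\|d_k\|,\|d_{k+1}\|\}.$$
In each case we will find numbers $W_k\ge\bar V_k$ and a constant $C>0$ such that $\chi:=(C+2)\lambda^2<1$ and

$$W_k\le s^2g^{\ell_k}W_{k-1}+(1-s^2g^{\ell_k})\,C\delta_k^2\qquad(k\ge1). \tag{4.14}$$

To see that this suffices, set $\varrho=s^2+(1-s^2)\chi\in[\chi,1)$ and
$$Z_k=\max\Big\{\|e_{k-1}\|^2,\ \|e_k\|^2,\ \tfrac{C+2}{C}W_{k-1}\Big\},\qquad Z_k'=\max\{Z_k,\|e_{k+1}\|^2\}.$$
Since $\delta_k^2\le\lambda^2Z_k'$, inequalities (4.14) and (4.10) give
$$\tfrac{C+2}{C}W_k\le\varrho Z_k',\qquad \|e_{k+1}\|^2\le\tfrac{C\varrho+2\chi}{C+2}Z_k'\le\varrho Z_k' .$$
The second inequality forces $Z_k'=Z_k$. Hence $Z_{k+1}\le Z_k$ and $Z_{k+2}\le\varrho Z_k$, which proves linear convergence.

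It remains to establish (4.14). We write $\ell=\ell_k$ and use the identity

$$1-s^2g^\ell=s^2g^\ell\varepsilon+(1-g^\ell). \tag{4.15}$$

(a) Take $K=1$, $W_k=\bar V_k$ and $C=4/\varepsilon+2$. Then $\chi=4\lambda^2/(1-s^2)<1$. The second line of (4.12) is at most $4t\delta_k^2$, so
$$s^{-2}V_0\le W_{k-1}+(1+9t)\delta_k^2 .$$
By (4.5), (4.15) and $\varepsilon C\ge4$, inequality (4.14) follows once
$$s^2g^\ell(9t-3)\le3(1-g^\ell)/\varepsilon .$$
This holds because
$$\frac{1-g^\ell}\varepsilon\ge\frac{1-g}\varepsilon=\frac gh\ge\frac{s^2g^\ell}h,\qquad 3-h(9t-3)=\tfrac32(1-t)(4-3t)\ge0 .$$

(b) Choose an integer $K\ge1$ with $c^2(1+2/K)<1$, and let $L=8K(K+5)$. Choose $s_c<1$ so that $s\ge s_c$ implies

$$\varepsilon\le\frac1{4K},\qquad \frac{1-(1+\varepsilon)^{-L}}\varepsilon\ge\frac L2,\qquad (K+5)(1+2L)^2\varepsilon\le\frac{s^4}{24(1+2\varepsilon)^L}. \tag{4.16}$$

This is possible because $\varepsilon\to0$ as $s\to1$. Take
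$$W_k=\bar V_k+\bar R_k+(K+5)t\|d_{k+1}-d_k\|^2,\qquad C=\frac{1+1/K}\varepsilon+2 .$$
Since $\lambda^2\le c^2\varepsilon$, we have $\chi\le c^2(1+1/K+4\varepsilon)<1$.

In the last inner step of outer step $k-1$, in the notation of the proof of Lemma 4.1,
$$\|\bar r_{k-1}\|^2\le\|\Delta\|^2=\|\delta p+2\bar a_{k-1}-2\tilde a\|^2\le12\big(\tfrac14\|\delta p\|^2+\|\tilde a\|^2+\|\bar a_{k-1}\|^2\big).$$
With (4.11), this gives
$$\tfrac{s^2t}{24}X_k^2\le\bar R_{k-1}+\tfrac12\|\bar a_{k-1}\|^2+t\|d_k-d_{k-1}\|^2 .$$
By Young's inequality, the second line of (4.12) is at most
$$4t\|d_k-d_{k-1}\|^2+4\varepsilon^2\delta_k^2-\tfrac12\|\bar a_{k-1}\|^2 .$$
Combining these estimates with (4.12) and using $4\varepsilon^2\le2\varepsilon$, we obtain

$$s^{-2}V_0+\tfrac{s^2t}{24}X_k^2\le W_{k-1}+\varepsilon C\delta_k^2. \tag{4.17}$$

We claim that

$$(K+5)\|d_{k+1}-d_k\|^2\le\frac{s^4g^\ell}{24}X_k^2+\frac{1-g^\ell}{K\varepsilon}\delta_k^2. \tag{4.18}$$

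If $\ell\ge L$, then $g\le(1+\varepsilon)^{-1}$ and (4.16) show that the last term is at least $4(K+5)\delta_k^2$, which bounds the left side. If $\ell<L$, then (4.4) gives
$$\|e_{k+1}-e_k\|\le X_k+\sum_{j<\ell}\|\Delta_j\|\le(1+2L)X_k .$$
In this case the first term on the right of (4.18) bounds the left side, by $\lambda^2\le\varepsilon$, $g\ge(1+2\varepsilon)^{-1}$ and (4.16).

Add $t$ times (4.18) to (4.5), and then use (4.17). We get
$$W_k\le s^2g^\ell\big(W_{k-1}+\varepsilon C\delta_k^2\big)+(1-g^\ell)C\delta_k^2 .$$
By (4.15), this is (4.14).

(c) We adapt the construction of [15, Theorem 3.7] to the orthant. Let $\Omega=I$, $q=0$, and
$$F=A=I-s\begin{pmatrix}s&\lambda\\\lambda&-s\end{pmatrix},\qquad x=\begin{pmatrix}s\\\lambda\end{pmatrix},\qquad m(u)=\begin{pmatrix}0\\\lambda\,x^Tu\end{pmatrix}.$$
The eigenvalues of $A$ are $1\pm s$, and (3.2) holds with $\alpha=s$, $\beta=0$. Since $x-m(x)=(s,0)^T$ and $Ax=(0,\lambda)^T$, every nonnegative multiple of $x$ solves (1.1). □

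**Remark 4.1** Let $A$ be symmetric positive-definite with condition number $\kappa>1$. Theorem 4.2 of [2] requires $\lambda<(1-\eta)/(3-\eta)$ with $\eta<1$, where $\Omega=\omega I$ and
$$\eta=\|S\|+2\|T\|,\qquad S=(\Omega+F)^{-1}(\Omega-F),\qquad T=(\Omega+F)^{-1}G .$$
Since $(\Omega+A)^{-1}(\Omega-A)=(I-T)^{-1}(S+T)$, we have
$$\eta\ge\frac{\|S\|+\|T\|}{1-\|T\|}\ge\|(\Omega+A)^{-1}(\Omega-A)\|\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
For every splitting and every $\omega$, that theorem therefore needs $\lambda<1/(\sqrt\kappa+2)$, in addition to sufficiently many inner iterations.

Now take $G=0$, and let $\omega$ be the mean of the extreme eigenvalues of $A$. Then $s=(\kappa-1)/(\kappa+1)$. With any number of inner iterations, Theorem 4.1(a) covers the strictly larger range $\lambda<\sqrt\kappa/(1+\kappa)$. As $\kappa\to\infty$, part (b) covers $\lambda\le(1-o(1))\,2\sqrt\kappa/(1+\kappa)$.

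### 4.2 The case of $H_+$-matrix

In this subsection $\|\cdot\|=\|\cdot\|_v$. Put
$$\nu=\frac{\alpha+2\beta}{1+\beta}.$$
Since $\alpha+\beta<1$, we have $\max\{s,\theta\}\le\nu<1$.

**Theorem 4.2** *Assume* (3.2) *in the norm $\|\cdot\|_v$, with $\lambda<1$. Suppose that $\ell_k\ge\ell\ge1$ for all $k$, and put $\sigma=s\theta^\ell$. Let $\tau_+$ be the positive root of*
$$x^2=\lambda(\nu+\sigma)x+\lambda\sigma,$$
*and let $\tau=\max\{\lambda,\sigma,\tau_+\}$. Then $\|u^{(k)}-u^*\|=O(\tau^k)$ for every $u^{(0)}\in\mathbb R^n$. Moreover, $\tau<1$ if and only if*

$$\lambda\,(\nu+2s\theta^\ell)<1. \tag{4.19}$$

*In particular, Method 3.1 converges linearly for all choices of $\ell_k\ge1$ if $\lambda\le\frac13$. It converges linearly for all $\lambda<1$ if $2s\theta^\ell\le1-\nu$.*

*Proof* Fix $k$ and write $\delta=\|d_k\|$. We show by induction on $j$ that

$$\|y_j\|\le\max\{s\theta^j\|e_k\|,\ \nu\delta+s\theta^jX_k\}. \tag{4.20}$$

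For $j=0$ this follows from $y_0=Be_k$. Assume it for $j$, and put
$$U=s\theta^j\|e_k\|,\qquad Y=s\theta^jX_k,\qquad M=\max\{U,\delta+Y\}.$$
By Lemma 2.1(a), $p_j=\Lambda y_j+(I-\Lambda)d_k$ with $\Lambda$ diagonal and $0\le\Lambda\le I$. Thus $\|p_j\|\le M$ and
$$p_j+\tfrac12\Delta_j=\Lambda\,\frac{y_j+y_{j+1}}2+(I-\Lambda)\big(d_k+\tfrac12\Delta_j\big).$$
By (4.1) and (4.4),
$$\|y_{j+1}\|\le\beta M+\alpha\max\Big\{\frac{M+\|y_{j+1}\|}2,\ \delta+\frac Y{2-\alpha}\Big\}.$$

If the first entry attains the maximum, then $\|y_{j+1}\|\le\theta M\le\max\{\theta U,\nu\delta+\theta Y\}$.

Suppose that the second entry attains it. Note that
$$1-\frac\beta\theta=\frac\alpha\nu\ge0,\qquad \theta-\beta=\frac{\alpha(1+\beta)}{2-\alpha}\ge\frac\alpha{2-\alpha}.$$
If $M=\delta+Y$, then
$$\|y_{j+1}\|\le s\delta+\Big(\beta+\frac\alpha{2-\alpha}\Big)Y\le\nu\delta+\theta Y .$$
If $M=U$, then
$$\|y_{j+1}\|\le\beta U+\alpha\delta+\frac{\alpha Y}{2-\alpha}\le\frac\beta\theta\,(\theta U)+\Big(1-\frac\beta\theta\Big)(\nu\delta+\theta Y).$$
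In every case (4.20) holds for $j+1$.

Lemma 2.1(a), together with (4.20), (4.3) and (4.4), now yields

$$\begin{aligned}\|e_{k+1}\|&\le\max\{\lambda\|e_k\|,\ \sigma\|e_k\|,\ \nu\lambda\|e_k\|+\sigma X_k\},\\ X_{k+1}&\le\max\{\sigma X_k,\ \lambda(\|e_k\|+\|e_{k+1}\|)\}.\end{aligned} \tag{4.21}$$

Choose $C$ so that
$$\|e_k\|\le C\tau^k,\qquad X_k\le C\lambda(1+\tau^{-1})\tau^k$$
hold for $k=0$. Since $\tau\ge\tau_+$, we have $\nu\lambda+\sigma\lambda(1+\tau^{-1})\le\tau$. Hence (4.21) propagates both bounds to all $k$.

Finally, $\tau_+<1$ is equivalent to $1>\lambda(\nu+\sigma)+\lambda\sigma$, which is (4.19). The last two assertions follow from (4.19), since $\nu+2\sigma<3$ always, and $\nu+2\sigma\le1$ when $2\sigma\le1-\nu$. □

**Corollary 4.1** *Let $A=F-G$ be an $H$-splitting of an $H_+$-matrix, and let $v>0$ satisfy $(\langle F\rangle-|G|)v>0$. Take*
$$\Omega=\omega\operatorname{diag}\Big(\frac{(\langle F\rangle v)_i}{v_i}\Big),\qquad \omega\ge\max_i\frac{f_{ii}v_i}{(\langle F\rangle v)_i}.$$
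*If $G=0$, any diagonal $\Omega\ge\operatorname{diag}(A)$ may be taken instead. Then* (1.2) *holds in $\|\cdot\|_v$. If $m$ has Lipschitz constant at most $\frac13$ in this norm, then Method 3.1 converges linearly to the unique solution, for every $u^{(0)}$ and all choices of $\ell_k\ge1$.*

*Proof* From $|f_{ii}|>|g_{ii}|$ and $f_{ii}-g_{ii}>0$ we get $f_{ii}>0$. Both choices satisfy $\Omega\ge\operatorname{diag}(F)$, so $|P|=I-\Omega^{-1}\langle F\rangle$. For the first choice, $|P|v=(1-\omega^{-1})v$ and $|Q|v<\omega^{-1}v$. For the second, $|P|v<v$ and $Q=0$. Theorem 4.2 applies in both cases. □

**Remark 4.2** Let $D=\operatorname{diag}(A)$, so that $\rho_J=\rho(I-D^{-1}\langle A\rangle)$. For an $H$-compatible splitting, [2, Theorem 4.3] assumes
$$\Big(\frac{2\|\psi_2\|_2}{1-\|\psi_1\|_2}+1\Big)\|N\|_2<1,$$
and its proof uses $\|\psi_1\|_2<1$. Here
$$\psi_1=(\Omega+\langle F\rangle)^{-1}(2|G|+|\Omega-F|),\qquad \psi_2=(\Omega+\langle F\rangle)^{-1}|F|(I+|F^{-1}G|).$$
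The matrix $(\Omega+\langle F\rangle)(I-\psi_1)$ has a nonnegative inverse and is entrywise at most $2\langle A\rangle$. Also $|F|(I+|F^{-1}G|)\ge|A|$. Hence
$$2(I-\psi_1)^{-1}\psi_2+I\ge\langle A\rangle^{-1}|A|+I=2\langle A\rangle^{-1}D .$$
That hypothesis therefore implies $2\|\langle A\rangle^{-1}D\|_2\|N\|_2<1$, and so $\|N\|_2<(1-\rho_J)/2$.

For the five-point Laplacian on a square and $N=\lambda I$, this bound decreases like the square of the mesh width. Corollary 4.1 allows $\lambda=\frac13$ on every mesh, with a single inner iteration.

The same inequality provides a vector $z>0$ with $2N\langle A\rangle^{-1}Dz\le z$. Then $v=\langle A\rangle^{-1}Dz\ge z$ satisfies $\langle A\rangle v>0$ and $Nv\le v/2$. Thus every triple $(F,G,N)$ admitted by [2, Theorem 4.3] is covered by Theorem 4.2, with $\Omega$ as in Corollary 4.1 and $\ell$ given explicitly by (4.19).

We next show that Theorem 4.2 is exact for $G=0$. In this case we take $\beta=0$, so that $\nu=s$ and $\theta=s/(2-s)$.

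**Theorem 4.3** *Let $s,\lambda\in(0,1)$, $\alpha=s$, $\beta=0$ and $\ell_k\equiv\ell\ge1$. There is an ICP of order at most $3$, with an $H_+$-matrix $A$ and a linear mapping $m$, that satisfies* (3.2) *in the maximum norm for $F=A$, $\Omega=I$, and has the following property. For some $u^{(0)}\ne u^*$ satisfying both inequalities in* (1.1)*,*
$$\|u^{(k)}-u^*\|=\min\{\tau,1\}^k\,\|u^{(0)}-u^*\|\qquad(k\ge0).$$
*Hence* (4.19) *is necessary and sufficient for convergence on the class of problems satisfying* (3.2) *in a weighted maximum norm with these constants. When it holds, $\tau$ is the worst-case convergence factor. For each fixed $\ell$, the constant $\frac13$ in Theorem 4.2 cannot be increased.*

*Proof* The number $\tau$ is continuous in $\lambda$ and tends to $\sigma<1$ as $\lambda\to0$. If $\tau>1$, we decrease $\lambda$ until $\tau=1$. We may therefore assume $\tau\le1$.

If $\tau=\sigma$, take $n=1$, $A=1-s$, $q=s-1$ and $m=0$. Then $u^*=1$, and (4.1) gives $e_{k+1}=\sigma e_k$ when $e_0>0$.

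If $\tau=\lambda$, take $n=1$, $A=q=1$ and $m(u)=-\lambda u$. Then $u^*=0$, and $e_{k+1}=-\lambda e_k$ when $e_0>0$ is small.

If $\tau=\tau_+$, take $A=I-B$ with
$$B=s\begin{pmatrix}0&1&0\\0&0&(-1)^{\ell+1}\\0&0&1\end{pmatrix},\qquad m(u)=-\lambda u_1\begin{pmatrix}0\\1\\1\end{pmatrix}.$$
Let $u^*=(1,-\lambda,-\lambda)^T$ and $q=(0,1,1)^T-Au^*$. Then $u^*$ is a strictly complementary solution. For small $e_k$, continuity therefore gives $p_j=((y_j)_1,(d_k)_2,(d_k)_3)^T$ for $0\le j\le\ell$.

The first column of $B$ vanishes, so $Bp_j=Bd_k$. Thus (4.1) becomes
$$y_{j+1}-Bd_k=-(2I-B)^{-1}B\,(y_j-Bd_k),$$
and consequently
$$y_\ell=Bd_k+(-1)^\ell B^{\ell+1}(2I-B)^{-\ell}(e_k-d_k).$$
For $i\ge2$, the first row of $B^i$ is $(0,0,(-1)^{\ell+1}s^i)$. Expanding in powers of $B$, we see that the first row of $(-1)^\ell B^{\ell+1}(2I-B)^{-\ell}$ is $(0,0,-\sigma)$. Hence
$$e_{k+1}=-\begin{pmatrix}\lambda(s+\sigma)&0&\sigma\\\lambda&0&0\\\lambda&0&0\end{pmatrix}e_k .$$

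Let $e_0$ be a small positive multiple of $(\tau,\lambda,\lambda)^T$. The equation for $\tau_+$ gives $e_k=(-\tau)^ke_0$, and these vectors stay small because $\tau\le1$. We have $e_0-d_0>0$, and $(Ae_0)_1>0$ because $\tau>s\lambda$. So $u^{(0)}$ satisfies both inequalities in (1.1).

Finally, for fixed $\ell$, we have $s+2s\theta^\ell\to3$ as $s\to1$. Every $\lambda>\frac13$ therefore violates (4.19) for some $s<1$. □

The choice of $\Omega$ in Corollary 4.1 matters when $G\ne0$. With the customary choice $\Omega=\operatorname{diag}(A)$ and one inner iteration, the Gauss–Seidel splitting has no matrix-independent threshold.

**Proposition 4.1** *For every $\lambda>0$ there is an ICP with the following properties. The matrix $A$ is strictly diagonally dominant with unit diagonal, and $m$ is linear with Lipschitz constant at most $\lambda$ in the maximum norm. Method 3.1, with $F$ the lower triangular part of $A$, $\Omega=I$ and $\ell_k\equiv1$, has a nonconstant orbit of period two.*

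*Proof* Arrange the indices in a path $i_1,\dots,i_n$. Let the only nonzero entries of $B=I-A$ be $B_{i_{l+1},i_l}=b\in(0,1)$. Every orientation of a path is acyclic. We can therefore number the indices so that each of these entries lies in $P$ (below the diagonal) or in $Q$ (above it), as we choose.

We also prescribe whether each index is free, meaning $(u^*-m(u^*))_i>0$, or in contact, meaning $(Au^*+q)_i>0$. Near $u^*$ we have $(p_j)_i=(y_j)_i$ at free indices and $(p_j)_i=(d_k)_i$ at contact indices. Thus (4.1) is linear there.

We seek a solution of this linear recursion of the form
$$d_k=(-1)^k\mathbf 1,\qquad \big((y_0)_i,(y_1)_i\big)=(-1)^k(\varphi_i,\phi_i),$$
where $\mathbf 1$ is the vector of ones. The pair at $i_1$ is $(0,0)$. By (4.1), the pair at $i_{l+1}$ is $b$ times the image of the pair at $i_l$ under one of the maps
$$\begin{aligned}T_1(x,z)&=(-z,\ x)&&\text{(index free, entry in }Q),\\ T_2(x,z)&=\big(-z,\ \tfrac12(x+z)\big)&&\text{(index free, entry in }P),\\ T_3(x,z)&=\big(-1,\ 1+\tfrac12(z-x)\big)&&\text{(index in contact, entry in }P).\end{aligned}$$
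Since $T_1T_2(x,z)=-(\frac12(x+z),z)$, we have
$$T_3T_1(T_1T_2)^{2i}(x,z)\to(-1,\,z+1)\qquad(i\to\infty).$$
For $b=1$, some finite path therefore ends with a pair whose second entry $\phi$ exceeds $1/\lambda$. By continuity, this remains true for some $b<1$.

Declare $i_n$ free, so that $(e_k)_{i_n}=(-1)^{k-1}\phi$. Define $m(u)=-\phi^{-1}u_{i_n}\mathbf 1$. This gives $d_k=(-1)^k\mathbf 1$, as required. The map $u\mapsto u-m(u)$ is invertible, so $u^*$ and then $q$ can be chosen to realize the prescribed free and contact indices. A sufficiently small multiple of the periodic error sequence is then an orbit of the method. □

## 5 Conclusions

Under condition (1.2), the MMS method for the ICP converges with arbitrary numbers of inner iterations for a range of Lipschitz constants of the same order as the range that guarantees unique solvability. In the Euclidean norm, the worst-case threshold lies between $\frac12\sqrt{1-s^2}$ and $\sqrt{1-s^2}$, and it is asymptotic to the latter as $s\to1$. In weighted maximum norms, the best matrix-independent threshold is $\frac13$, and for $G=0$ we have found the worst-case convergence factor for every number of inner iterations.

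We have not determined the exact Euclidean threshold for fixed $s$, nor whether the factor in Theorem 4.2 is attained when $G\ne0$.
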